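# The optimal error of estimating structural parameters in pseudolinear models with normal regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y_i\sim F_{z_i^\top\beta}$, $1\le i\le n$, where the parent family $\{F_\theta\}$ is known, the regressors are standard normal in $\mathbb R^p$, and $\beta$ is a unit vector. We show that, as $p\to\infty$, the minimax squared sine of the angle between an estimator and $\beta$ is the minimizer over $v\in(0,1]$ of
$$\frac np\int_0^vJ(s)\,ds+v-\ln v .$$
Here $J(s)$ is the mean Fisher information of the parent after normal noise of variance $s$ is added to its parameter. The statement holds in probability, up to factors $1+o(1)$ in the error and in the sample size. For a small absolute constant $c$, it is uniform over $n\le\exp(p^c)$ and over all parents with negligible information at variances below $\exp(-p^c)$. In particular, if $\ln n=o(p^c)$, it covers every fixed parent that is Hölder continuous in mean Hellinger distance. The formula was known for a fixed parent and $n$ proportional to $p$. We obtain it as a general efficiency bound, with exact constants in nonregular models when $n/p\to\infty$.

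*Keywords*: pseudolinear models, efficiency, nonregular models, minimax error, smoothed Fisher information

*MSC 2020*: 62F12, 62J12, 62C20, 62B10

## 1. Introduction

Let $\mathscr F=\{F_\theta:\theta\in\mathbb R\}$ be a known measurable family of distributions on a standard Borel space. We observe independent pairs
$$z_i\sim N(0,I_p),\qquad Y_i\sim F_{z_i^\top\beta},\qquad 1\le i\le n, \tag{1}$$
where $|\beta|=1$. In the terminology of Liese and Vajda [13], this is a *pseudolinear model* with *parent model* $\mathscr F$ and *structural parameter* $\beta$. Their structural function is absorbed into $\mathscr F$. Estimators are unit vectors and may be randomized. Since the sign of $\beta$ need not be identifiable, we use the loss
$$L(\hat\beta,\beta)=1-(\hat\beta^\top\beta)^2 .$$

The paper [13] carries conditions for consistency of M-estimators from the parent over to the pseudolinear model, and names efficiency as a further problem. We ask which characteristic of the parent determines the best attainable error. For regular parents and fixed $p$ it is the Fisher information. That number is infinite for uniform errors or noiseless classification, and it can be misleading when the parent varies with $n$.

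Let $X$ be a standard Brownian motion, $\theta=X(1)$ and $Y\sim F_\theta$. Writing $\mathsf I$ for mutual information, put
$$I(v)=\mathsf I(\theta;Y\mid X(1-v)),\qquad 0<v\le1 .$$
We shall see that $I(v)=\frac12\int_0^vJ(s)\,ds$, where $J(v)$ is the Fisher information about $x$ in an observation from $F_{x+\sqrt vG}$, $G\sim N(0,1)$, averaged over $x\sim N(0,1-v)$. For $\alpha>0$ define
$$v^*(\alpha)=\text{the smallest minimizer of }\ 2\alpha I(v)+v-1-\ln v\ \text{ on }(0,1]. \tag{2}$$

Theorem 2 says that, under the two conditions of Section 2, the optimal value of $L$ is $v^*(n/p)$, up to factors tending to one in the error and in $n$. Thus the optimal error solves
$$v=\frac{p}{p+nJ(v)} . \tag{3}$$
This is an information bound in which the parent is smoothed at the scale of the error itself. When (3) has several roots, (2) selects the correct one.

The closest earlier result is that of Barbier, Krzakala, Macris, Miolane and Zdeborová [1]. They proved the variational formula for the Bayes error when the parent is fixed, the coordinates of $\beta$ are independent a priori, and $n/p$ has a finite positive limit. For a normal prior their formula is (2). In the same regime, Bean, Bickel, El Karoui and Yu [3] obtained the equation $vJ(v)=p/n$ for the best convex M-estimator under log-concave errors. These limits do not determine the rate or the constant when $n/p\to\infty$.

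For fixed $p$, nonregular models are treated through limit experiments that depend on the type of singularity (Ibragimov and Has'minskii [12], Hirano and Porter [11], Chernozhukov and Hong [7]). For growing $p$ and $n/p$, bounds on the order of the error are available for uniform errors [17], for logistic regression [5, 6] and for general parents [8]. Smoothed Fisher information appears in the finite-sample theory of location of Gupta, Lee, Price and Valiant [10]. We know of no earlier general theorem giving the exact error in nonregular models when both $p$ and $n/p$ grow.

Our proof builds on the adaptive interpolation of Barbier and Macris [2] and [1], in a form close to Mourrat's [15]. Lemma 5 uses the decorrelating effect of Gaussian side information (cf. El Alaoui and Montanari [9]). The difficulty is that the error lies at an unknown and possibly exponentially small scale, and must be found with relative accuracy. We handle this with estimates that depend on the scale only through its logarithm, and with an ordered family of interpolation paths. A final M-estimation step removes the side information.

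The restrictions should be kept in mind. The regressors are normal, whereas in [13] they are bounded and deterministic. The parent is known, $p$ must tend to infinity, and we make no claim about computing time.

## 2. Regularity conditions

Throughout,
$$c=1/5000,\qquad \Lambda=p^c,\qquad \varepsilon=1/\Lambda,$$
and $p$ exceeds a sufficiently large absolute constant. We have not tried to optimize $c$. The letter $C$ denotes absolute constants. We use two conditions.

**(R1)** $n\le e^{\Lambda}$.

**(R2)** $nI(e^{-\Lambda})\le1/p$.

The parent may depend on $n$ and $p$. No monotonicity, differentiability or moment condition is imposed.

Let $P_Y$ be the law of $Y$, let $\nu_y$ be the conditional law of $\theta$ given $Y=y$, and let $\varphi_v$ be the $N(0,v)$ density. For $0<v<1$, the conditional density of $Y$ with respect to $P_Y$ given $X(1-v)=x$ is
$$f_v(y|x)=\int\frac{\varphi_v(\theta-x)}{\varphi_1(\theta)}\,\nu_y(d\theta).$$
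It is positive and smooth in $(v,x)$, and it solves the heat equation. Maximizing ratios of normal densities gives
$$f_v(y|x)\le v^{-1/2}e^{x^2/(2(1-v))},\qquad \frac{f_{v/2}(y|x')}{f_v(y|x)}\le\sqrt2\,e^{(x'-x)^2/v}. \tag{4}$$

The next lemma shows how mild (R2) is. Write $\mathscr H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma 1.** *Suppose that a fixed parent satisfies, for some $K,\kappa>0$ and all $0<v<1$,*
$$E\,\mathscr H^2(F_\theta,F_{\theta'})\le Kv^\kappa, \tag{5}$$
*where $(\theta,\theta')$ is a standard normal pair with correlation $1-v$. Then $I(v)=O(v^{\kappa/2})$. Hence (R1) and (R2) hold for large $p$ whenever $\ln n=o(p^c)$.*

*Proof.* Put $\xi=\ln f_{v/2}(Y|X(1-v/2))-\ln f_v(Y|X(1-v))$. Then $Ee^{-\xi}=1$, and $E\xi_+^2\le C$ by (4). Convexity of $\mathscr H^2$ gives $E(e^{-\xi/2}-1)^2\le Kv^\kappa$. We also have
$$e^{-x}-1+x\le C(1+x_+)(e^{-x/2}-1)^2 ,$$
and $|e^{-x/2}-1|\le1$ for $x\ge0$. The Schwarz inequality therefore yields $E\xi=O(v^{\kappa/2})$. Now $E\xi=\mathsf I(X(1-v/2);Y\mid X(1-v))$. Sum over $v,v/2,v/4,\dots$, using the continuity of information along increasing $\sigma$-fields. □

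## 3. Parent models

We use the following consequence of the Girsanov and innovation theorems (Liptser and Shiryaev [14], Chapter 7). Let $dR=b\,dt+dB$ and $R(0)=0$, where $B$ is a Brownian motion in a filtration to which $b$ is adapted. Suppose that $E\int_0^t|b|^2<\infty$ and that $V$ is measurable at time zero. Then the Kullback divergence of the law of $(V,R|_{[0,t]})$ from the product of the law of $V$ and Wiener measure is
$$\frac12\int_0^tE\big|E[b_r\mid V,R|_{[0,r]}]\big|^2dr. \tag{6}$$

Put $u_v=\partial_x\ln f_v$, so that $J(v)=E\,u_v(Y|X(1-v))^2$.

**Lemma 2.** *The function $J$ is continuous and nonincreasing on $(0,1)$, with $J(v)\le1/v$, and $I(v)=\frac12\int_0^vJ$. The variable $u=u_v(Y|X(1-v))$ satisfies*
$$Eu^4\le C\Lambda J(v)/v+e^{-\Lambda}/v^2 . \tag{7}$$

*Proof.* Differentiation shows that $\sqrt v\,u$ is a conditional expectation of the standard normal variable $(\theta-X(1-v))/\sqrt v$. Hence $vJ(v)\le1$ and $Ee^{vu^2/4}\le\sqrt2$. Splitting at $vu^2=16\Lambda$ gives (7), and uniform integrability gives continuity.

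For $v'>v$, the identity $f_{v'}=f_v*\varphi_{v'-v}$ shows that the score at $v'$ is a conditional expectation of the score at $v$. Thus $J$ is nonincreasing.

Given $Y$, the process $X$ has drift $u_{1-t}(Y|X(t))$. By (6), $\mathsf I(X(1-v);Y)=\frac12\int_v^1J$. The formula for $I$ follows from the chain rule and the same continuity of information as in Lemma 1. □

Under (R2), $I$ is therefore finite, nondecreasing and concave. For $\alpha>0$ and $\lambda\ge1$ put
$$a(v)=2\alpha I(v),\qquad g(v)=v-1-\ln v,$$
$$U_{\alpha,\lambda}(v)=a(v)+g(v)+(\lambda-1)v,\qquad \Psi(\lambda)=\min_{0<v\le1}U_{\alpha,\lambda}(v).$$
We shall use the elementary inequality
$$g(v)-g(w)\ge g(v/w)\ge\tfrac12(1-v/w)^2,\qquad 0<v\le w\le1. \tag{8}$$

**Lemma 3.** *Let (R2) hold.*

(i) *Every minimizer $v$ of $U_{\alpha,\lambda}$ satisfies $a'(v)=1/v-\lambda$, with the left derivative at $v=1$. The function $v^*$ is nonincreasing.*

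(ii) *Let $\alpha\le2n/p$ and $\lambda\le e^{2\Lambda}$. Then $\Psi(\lambda)\le2\Lambda+1$, every minimizer is at least $e^{-2\Lambda-2}$, and $v^*(\alpha)\ge e^{-\Lambda-2}$.*

(iii) *Let $w=v^*((1+\varepsilon)\alpha)$. If $v<w$ minimizes $U_{\alpha,\lambda}$, then $(1-v/w)^2\le4(\lambda-1)w/\varepsilon$.*

*Proof.* (i) At an interior point this is stationarity. A minimum at $1$ requires $a'(1)+\lambda-1\le0$, which forces equality. Monotonicity of $v^*$ follows from that of $I$.

(ii) Evaluate $U_{\alpha,\lambda}$ at $e^{-2\Lambda}$ and $U_{\alpha,1}$ at $e^{-\Lambda}$, and use $U_{\alpha,\lambda}(v)\ge-1-\ln v$.

(iii) The two minimizing properties give
$$(1+\varepsilon)(a(w)-a(v))\le g(v)-g(w)\le a(w)-a(v)+(\lambda-1)w .$$
Hence $g(v)-g(w)\le2(\lambda-1)w/\varepsilon$, and (8) applies. □

## 4. Main results

In this section (R1) and (R2) are assumed, and $\alpha=n/p$.

We embed (1) in a family of Bayesian experiments indexed by
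$$t\ge0,\qquad 0<v<1,\qquad s=1-t-v\ge0,\qquad\lambda\ge1 .$$
Let $\beta$ be uniform on the sphere. Let $Z_i$ and $B$ be Brownian motions in $\mathbb R^p$, and $W_i$ Brownian motions in $\mathbb R$, all independent of each other and of $\beta$. Put
$$x_i(b)=Z_i(t)^\top b+W_i(s),$$
and let the $Y_i$ be conditionally independent with densities $f_v(\cdot|x_i(\beta))$. The observation $\mathscr O$ consists of the $Y_i$, the paths $Z_i$ up to time $t$, the paths $W_i$ up to time $s$, and the side information
$$S(l)=\sqrt p\,(l-1)\beta+B(l-1),\qquad1\le l\le\lambda .$$
By the heat equation, increasing one of $t,s,\lambda$ with the other two fixed amounts to observing the corresponding paths for longer.

Let $m=E[\beta|\mathscr O]$, and let $\beta'$ be a conditionally independent draw from the posterior. Let $\mathbf u$ and $\mathbf u'$ have coordinates $u_v(Y_i|x_i(\beta))$ and $u_v(Y_i|x_i(\beta'))$. Define the following functions of $(t,v,\lambda)$:
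$$H=\frac2p\mathsf I(\beta;\mathscr O)+a(v),\qquad M=E|\beta-m|^2,\qquad N=\frac1pE\,\mathbf u^\top\mathbf u' .$$
Put also $D=1-\beta^\top\beta'=\frac12|\beta-\beta'|^2$, so that $ED=M$.

**Lemma 4.** *The function $H$ is continuously differentiable, with*
$$\partial_\lambda H=M,\qquad\partial_vH=N,\qquad\partial_tH=\frac1pE[D\,\mathbf u^\top\mathbf u']. \tag{9}$$
*The function $M$ is nondecreasing in $v$ and nonincreasing in $\lambda$, and $H(1-v,v,\lambda)$ is nondecreasing in $v$. Moreover,*
$$M\le1/\lambda,\qquad\|D\|_4\le C/\lambda, \tag{10}$$
$$|H(0,v,\lambda)-a(v)-\ln\lambda|\le C\Lambda/p\qquad\text{for }\lambda\le e^{5\Lambda}. \tag{11}$$

*Proof.* Let $\mathscr D$ be the divergence of the law of $\mathscr O$ from the law under which the $Y_i\sim P_Y$ and all the paths are independent, the paths being Brownian. Then
$$H=a(1)+\lambda-1-2\mathscr D/p .$$
Given $\beta$ and the remaining observations, the paths $Z_i$, $W_i$ and $S$ have drifts $\mathbf u_i\beta$, $\mathbf u_i$ and $\sqrt p\beta$, respectively. In the coordinates $(t,s,\lambda)$, formula (6) gives
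$$2\partial_t\mathscr D=E[\beta^\top\beta'\,\mathbf u^\top\mathbf u'],\qquad2\partial_s\mathscr D=E\,\mathbf u^\top\mathbf u',\qquad2\partial_\lambda\mathscr D=p(1-M).$$
These expressions are continuous. Indeed, the endpoints of the paths are sufficient, the joint densities of the standardized endpoints, the $Y_i$, $\beta$ and $\beta'$ are pointwise continuous in the parameters, and the integrands are locally uniformly integrable by (7). This proves (9). The monotonicity statements hold because longer observation decreases $M$ and increases $\mathscr D$.

The statistic $\hat b=S(\lambda)/(\sqrt p\lambda)$ satisfies $E|\beta-\hat b|^2=1/\lambda$ and $E|\beta-\hat b|^8\le C/\lambda^4$. Since $(\beta',\mathscr O)$ and $(\beta,\mathscr O)$ have the same law, (10) follows.

At $t=0$ we have $\mathsf I(\beta;\mathscr O)=\mathsf I(\beta;S)$, which is at most $\frac p2\ln\lambda$ by (9) and (10). For the reverse bound let $\lambda>1$ and $\rho=\beta^\top\hat b/|\hat b|$. If $\beta$ and $S$ were independent, $\rho$ would have density at most $\sqrt p(1-\rho^2)^{(p-3)/2}$. The variational inequality for divergence therefore gives
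$$\mathsf I(\beta;S)\ge-\tfrac{p-2}2E\ln(1-\rho^2)-\ln(\pi\sqrt p)\ge\tfrac{p-2}2\ln\lambda-\ln(\pi\sqrt p).$$
The last step uses $1-\rho^2\le|\beta-\hat b|^2$ and Jensen's inequality. □

The next lemma shows that $H$ nearly solves $\partial_tH=\partial_vH\,\partial_\lambda H$ wherever $M$ varies slowly in $\lambda$. Put $h=p^{-1/4}$ and
$$\Delta=\lambda\big[M(t,v,\lambda)-M(t,v,(1+h)\lambda)\big],\qquad\omega=\sqrt\Delta+\Lambda p^{-1/4},\qquad A(v)=a'(v)+1/v .$$

**Lemma 5.** *Let $v\ge e^{-3\Lambda}$ and $\lambda\le e^{5\Lambda}$. For every unit vector $d$ depending on $\mathscr O$ and on independent randomization,*
$$E\big(d^\top(\beta-m)\big)^2\le\omega^2/\lambda . \tag{12}$$
*Furthermore,*
$$E\big||\beta-m|^2-M\big|\le C\omega/\lambda, \tag{13}$$
$$|\partial_tH-MN|\le C\omega^{1/3}A(v)/\lambda . \tag{14}$$

*Proof.* (I) Put $\lambda'=(1+h)\lambda$, and let $m_l$ be the posterior mean at level $l$. The martingale property gives
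$$E|m_l-m|^2\le\Delta/\lambda,\qquad\lambda\le l\le\lambda' . \tag{15}$$
The increment $S(\lambda')-S(\lambda)$ yields an estimate of $d^\top\beta$ with mean square error $1/(ph\lambda)$, and $d^\top m_{\lambda'}$ is at least as good. By orthogonality, the left side of (12) is at most $\Delta/\lambda+1/(ph\lambda)\le\omega^2/\lambda$.

(II) The logarithm of the posterior density at the true parameter is
$$\imath(\lambda)=-\ln\int\prod_i\frac{f_v(Y_i|x_i(b))}{f_v(Y_i|x_i(\beta))}\exp\Big\{\sqrt p\,(b-\beta)^\top B(\lambda-1)-\frac p2(\lambda-1)|b-\beta|^2\Big\}db,$$
where $db$ is the uniform distribution. Its conditional law given $\beta$ does not depend on $\beta$. Given $\beta$, it is a function of $B(\lambda-1)$ and of $n$ independent triples $(Z_i,W_i,Y_i)$. The Efron–Stein and Gaussian Poincaré inequalities [4] give
$$\operatorname{Var}\imath(\lambda)\le p(\lambda-1)M+nE\xi^2 .$$
Here $\xi=\ln f_v(Y_n|x_n(\beta))-\ln\bar f$ is the change caused by including the last triple, and $\bar f$ is the conditional density of $Y_n$ given all other observations, evaluated at $Y_n$.

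We have $Ee^{-\xi}=1$ and $E\bar f^{-1}=1$. Together with (4), this gives $Ee^{|\xi|/4}\le e^\Lambda$. Successive conditionally i.i.d. observations contribute decreasing amounts of information, so
$$nE\xi\le\mathsf I(\beta;\mathscr O)\le\frac p2\ln(\lambda+\alpha/v)\le Cp\Lambda .$$
For the middle inequality, replace $Y_i$ by the more informative $x_i(\beta)+\sqrt vG_i$, and use the Gaussian bound on entropy and the concavity of $\ln\det$. Proposition 1(i) of the Appendix now gives $\operatorname{Var}\imath(\lambda)\le Cp\Lambda^2$. The same bound holds at $\lambda'$.

(III) By Itô's formula,
$$d\imath(l)=\frac p2|\beta-m_l|^2dl+\sqrt p\,(\beta-m_l)^\top dB .$$
The stochastic integral over $[\lambda,\lambda']$ has variance at most $ph$. Hence the average of $|\beta-m_l|^2$ over this interval has standard deviation at most $C\Lambda/(h\lambda\sqrt p)$. By (10) and (15), this average differs from $|\beta-m|^2$ by at most $2\sqrt\Delta/\lambda$ in $L^1$. This proves (13).

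(IV) We have
$$D=\tfrac12|\beta-m|^2+\tfrac12|\beta'-m|^2-(\beta-m)^\top(\beta'-m).$$
Apply (13), and apply (12) with $d$ the direction of $\beta'-m$. This gives $\|D-M\|_1\le C\omega/\lambda$. Interpolation with (10) gives $\|D-M\|_2\le C\omega^{1/3}/\lambda$. By (7) and (R1),
$$E(\mathbf u^\top\mathbf u'/p)^2\le E|\mathbf u|^4/p^2\le a'(v)^2+nEu^4/p^2\le CA(v)^2 .$$
Since $\partial_tH-MN=E[(D-M)\mathbf u^\top\mathbf u']/p$, the Schwarz inequality proves (14). □

We next find a path along which the errors (14) have a small integral. Put $\delta=p^{-1/100}$.

**Lemma 6.** *Let $e^{-3\Lambda}\le v_1<1$, $T=1-v_1$ and $1\le\lambda_0\le e^{2\Lambda}$. Let $\chi:[0,1]\to[0,e^{3\Lambda}]$ be continuous and nonincreasing. There exist $\gamma\in[1,1+\delta]$ and a path on $[0,T]$ satisfying*
$$v(\tau)=v_1+\int_0^\tau M,\qquad\lambda(\tau)=\gamma\Big(\lambda_0+\int_0^\tau[\chi(M)+\delta A(v)]\Big), \tag{16}$$
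*where $M$ at time $\tau$ is evaluated at $(T-\tau,v(\tau),\lambda(\tau))$, such that*
$$\Big|H(T,v_1,\lambda_0)-a(v(T))-\ln\lambda(T)+\int_0^TM\,d\lambda\Big|\le C\Lambda^2\delta . \tag{17}$$

*Proof.* Let $K=\lceil p^{1/8}\rceil$, and consider (16) simultaneously for $\gamma_k=(1+h)^k$, $1\le k\le K+1$. All $\gamma_k$ are at most $1+\delta$. The inequalities
$$v_{k+1}\le v_k,\qquad\lambda_{k+1}/\gamma_{k+1}\ge\lambda_k/\gamma_k \tag{18}$$
imply $M_{k+1}\le M_k$ by Lemma 4. Since $\chi$ and $A$ are nonincreasing, every step of Euler's scheme preserves (18).

Because $M\le1/(1+h)$ and $A\le2e^{4\Lambda}$, the Euler polygons remain in a compact part of the domain, with $\lambda\le e^{5\Lambda}$. A limit of these polygons gives solutions of (16) that satisfy (18).

At each time, (18) implies $\Delta_k\le\lambda_k(M_k-M_{k+1})$. Also $\lambda_k\le2/(M_k+e^{-5\Lambda})$ by (10). Consequently
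$$\sum_{k=1}^K\Delta_k\le2\sum_{k=1}^K\ln\frac{M_k+e^{-5\Lambda}}{M_{k+1}+e^{-5\Lambda}}\le C\Lambda .$$
By concavity, the average of $\omega_k^{1/3}$ over $k\le K$ is at most $C\Lambda p^{-1/48}$.

Since $A(v_k(\tau))$ is nonincreasing in $\tau$, (16) gives
$$A(v_k)/\lambda_k\le\min\{1/(\delta\tau),\,e^{5\Lambda}\}.$$
This majorant does not depend on $k$, and its integral is at most $C\Lambda/\delta$. By (14), at least one of the paths satisfies
$$\int_0^T|\partial_tH-MN|\,d\tau\le C\Lambda^2p^{-1/48}/\delta\le C\Lambda^2\delta .$$
Along this path, $dH=-(\partial_tH-MN)\,d\tau+M\,d\lambda$. Integrate and apply (11) at the endpoint. Replacing the initial level $\gamma\lambda_0$ by $\lambda_0$ changes $H$ by at most $\ln\gamma\le\delta$. □

Put $v_0=e^{-3\Lambda}$ and $H_0(\lambda)=H(1-v_0,v_0,\lambda)$. This experiment is model (1) with slightly perturbed regressors, together with the side information.

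**Theorem 1.** *Under (R1) and (R2),*
$$|H_0(\lambda)-\Psi(\lambda)|\le\Lambda^{-21}\qquad\text{for }1\le\lambda\le e^{2\Lambda}.$$

*Proof.* Denote the given level by $\lambda_0$. Since $\Lambda^2\sqrt\delta=\Lambda^{-23}$, an error $C\Lambda^2\sqrt\delta$ suffices.

(I) For the lower bound, apply Lemma 6 with
$$v_1=v_0,\qquad\bar M=v_0+TM\in[v_0,1],\qquad\chi(M)=(1/\bar M-\lambda_0)_+ .$$
Let $\operatorname{av}$ denote the average over $[0,T]$. Then
$$v(T)=\operatorname{av}\bar M,\qquad\lambda(T)\ge T\operatorname{av}(1/\bar M).$$
By (10), $\lambda_0\bar M\le1+e^{-\Lambda}$, so $TM\chi(M)\le1-\lambda_0\bar M+e^{-\Lambda}$. Also
$$\int_0^TMA(v)\,d\tau=\int_{v_0}^{v(T)}A(v)\,dv\le a(v(T))+3\Lambda .$$
It follows that
$$\int_0^TM\,d\lambda\le\operatorname{av}(1-\lambda_0\bar M)+2\delta a(v(T))+C\Lambda\delta .$$
Insert these bounds in (17), and use the concavity of $a$ and of the logarithm:
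$$H_0(\lambda_0)\ge\operatorname{av}\big[(1-2\delta)a(\bar M)+g(\bar M)+(\lambda_0-1)\bar M\big]-C\Lambda^2\delta\ge(1-2\delta)\Psi(\lambda_0)-C\Lambda^2\delta .$$
Lemma 3(ii) completes the lower bound.

(II) Let $w$ minimize $U_{\alpha,\lambda_0}$, and put $N_0=a'(w)=1/w-\lambda_0$. Apply Lemma 6 with $\chi\equiv N_0$ and $v_1=\sqrt\delta\,w$. Lemma 3(ii) shows that these choices are admissible and that $a(v_1)\le a(w)\le2\Lambda+1$. By concavity, $A(v_1)\le(a(v_1)+1)/v_1\le C\Lambda/v_1$. Hence
$$\lambda(T)\le\frac{1+C\Lambda\sqrt\delta}w,\qquad\int_0^TM\,d\lambda\ge N_0(v(T)-v_1).$$
Moreover $a(v(T))\le a(w)+N_0(v(T)-w)$. By Lemma 4 and (17),
$$H_0(\lambda_0)\le H(1-v_1,v_1,\lambda_0)\le a(w)-N_0w-\ln w+C\Lambda^2\sqrt\delta .$$
The first three terms on the right sum to $\Psi(\lambda_0)$. □

From now on $t=1-v_0$, $v=v_0$ and $\eta=\varepsilon^{10}$.

**Lemma 7.** *Let $e^{-\Lambda-2}\le w\le1$ and $\lambda_j=1+j\eta/w$ for $j=1,2,3$. There is $\lambda\in[\lambda_1,\lambda_2]$ at which the left sides of (12) and (13) are at most $\eta^2w$, and*
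$$\frac{\Psi(\lambda_3)-\Psi(\lambda_2)}{\eta/w}-\eta w\le M\le\frac{\Psi(\lambda_1)-\Psi(1)}{\eta/w}+\eta w . \tag{19}$$

*Proof.* The function $H_0$ is concave with derivative $M$. Theorem 1 therefore gives (19) throughout $[\lambda_1,\lambda_2]$.

This interval contains at least $\eta/(4h)$ consecutive steps of ratio $1+h$. The sum of $\Delta$ over these steps is at most $\lambda_2/\lambda_1\le2$, so one step has $\Delta\le8h/\eta$. At its left endpoint, $C\omega\le\eta^3$ and $1/\lambda\le w/\eta$. □

We can now prove the main result.

**Theorem 2.** *There is an absolute constant $p_0$ such that the following holds in model (1) for every $p\ge p_0$, and for every sample size and parent satisfying (R1) and (R2). Let $\varepsilon=p^{-c}$.*

(a) *Every estimator satisfies*
$$\int P_\beta\Big(L(\hat\beta,\beta)<(1-\varepsilon)\,v^*\big((1+\varepsilon)n/p\big)\Big)\,d\beta\le\varepsilon,$$
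*where $d\beta$ is the uniform distribution on the sphere.*

(b) *There is an estimator such that*
$$\sup_{|\beta|=1}P_\beta\Big(L(\hat\beta,\beta)>(1+\varepsilon)\,v^*\big((1-\varepsilon)n/p\big)\Big)\le\varepsilon .$$

*Proof.* (I) We prove (a). Realize $z_i$ as $Z_i(1)$. Generating $Y_i$ from $f_{v_0}(\cdot|Z_i(1-v_0)^\top\beta)$ instead of $F_{z_i^\top\beta}$ changes the joint law by divergence $nI(v_0)\le1/p$, and hence by total variation at most $p^{-1/2}$. After this change, $\hat\beta$ is a randomized function of $\mathscr O$.

Take $w=v^*((1+\varepsilon)\alpha)$ in Lemma 7. By Lemma 3(iii), any minimizer of $U_{\alpha,\lambda_3}$ is at least $(1-\varepsilon/2)w$. Evaluating $U_{\alpha,\lambda_2}$ at this minimizer and using (19) gives
$$M\ge(1-\varepsilon/2-\eta)w .$$
Let $d_1,d_2$ be an orthonormal basis of a plane containing $m$ and $\hat\beta$. The loss is at least the squared distance of $\beta$ from this plane, so
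$$L(\hat\beta,\beta)\ge|\beta-m|^2-\sum_{j=1}^2\big(d_j^\top(\beta-m)\big)^2 .$$
By Lemma 7 and Markov's inequality, with probability at least $1-3\eta$ the right side is at least $M-3\eta w\ge(1-\varepsilon)w$. This proves (a).

(II) For (b), put
$$w=v^*((1-\varepsilon)\alpha),\qquad w_1=(1+2\eta)w,\qquad w_2=(1+\varepsilon)w .$$
We may assume $w_2<1$, since otherwise the claim is trivial. Lemmas 2 and 3(i) then give $\alpha\ge1-w\ge\varepsilon/2$. Split the sample into parts of sizes $n_1=\lceil(1-\varepsilon)n\rceil$ and $n_2\ge\varepsilon n/2$. By applying a random rotation to the regressors and undoing it at the end, we may assume that $\beta$ is uniform.

The first part is used to produce a list of candidates. Perturb its regressors to obtain the observation $\mathscr O_1$ of the experiment $(1-v_0,v_0,1)$, and apply the preceding results with $n_1$ in place of $n$. Since $v^*(n_1/p)\le w$, we have $\Psi(\lambda)-\Psi(1)\le(\lambda-1)w$. Lemma 7 and Theorem 1 provide a level $\lambda$ such that
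$$P\big(|\beta-m(\mathscr O_1,S)|^2>w_1\big)\le\eta,\qquad\mathsf I(\beta;S\mid\mathscr O_1)\le2\eta p . \tag{20}$$

The statistician does not have $S$, but can sample from its conditional law given $\mathscr O_1$. Fix $(\beta,\mathscr O_1)$. Let $q_1$ and $q_2$ be the probabilities of $|\beta-m|^2\le w_1$ when $S$ is drawn from its law given $(\beta,\mathscr O_1)$ and given $\mathscr O_1$ alone, respectively. Let $k$ be the divergence of the first law from the second.

By (20), we have $q_1\ge1/2$ and $k\le\sqrt\eta\,p$ with probability at least $1-C\sqrt\eta$. The inequality $q_1\ln(1/q_2)\le k+\ln2$ then gives $q_2\ge\frac14e^{-2\sqrt\eta p}$. Draw $\lceil e^{3\sqrt\eta p}\rceil$ independent copies of $S$ given $\mathscr O_1$, and list the resulting nonzero posterior means. With probability at least $1-C\sqrt\eta$, the list contains a vector $m$ with $L(m/|m|,\beta)\le w_1$.

(III) We select from the list by M-estimation on the second part of the sample. Append an independent standard normal coordinate to each $z_i$, and a zero to $\beta$. For each listed $m$, form the unit vectors
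$$e=(\cos\vartheta\cdot m/|m|,\ \sin\vartheta),$$
where $\vartheta$ runs through a grid in $[0,\pi]$ of mesh $e^{-3\Lambda}$. There are at most $e^{4\varepsilon^5p}$ such candidates. Choose one that maximizes
$$\ell(e)=\sum_{i>n_1}\ln f_{w_1}\big(Y_i\,\big|\,\sqrt{1-w_1}\,z_i^\top e\big),$$
and let $\hat\beta$ be the corresponding $m/|m|$ (arbitrary if the list is empty). Call $e$ *bad* if $(e^\top\beta)^2<1-w_2$. Since $|e^\top\beta|\le|\hat\beta^\top\beta|$ for the selected $e$, it suffices to show that no bad candidate is selected.

Condition on $\beta$ and on a list with the property obtained in (II). Some candidate $e_0$ has $e_0^\top\beta$ within $e^{-3\Lambda}$ of $\sqrt{1-w_1}$. Put $\theta_i=z_i^\top\beta$. For any candidate $e$, with $\rho=e^\top\beta$, we can construct Brownian motions $X_i^e$ from $z_i$ and fresh randomness so that
$$X_i^e(1)=\theta_i,\qquad X_i^e(\rho^2)=\rho\,z_i^\top e,$$
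with increments after time $\rho^2$ independent of $z_i^\top e$.

Likewise we can construct Brownian motions $X_i$ with $X_i(1)=\theta_i$ such that $X_i(1-w_1)=\sqrt{1-w_1}\,z_i^\top e_0$ except with probability $Ce^{-3\Lambda}/w_1$. This uses a maximal coupling of two normal conditional laws given $\theta_i$. All constructions are independent over $i$. Put
$$\Sigma(v)=\sum_{i>n_1}\ln f_v(Y_i|X_i(1-v)),$$
and define $\Sigma^e(v)$ in the same way from $X_i^e$. By (R1) and Lemma 3(ii), $\ell(e_0)=\Sigma(w_1)$ except with probability $Ce^{-\Lambda}$. In that case,
$$\ell(e)-\ell(e_0)=[\ell(e)-\Sigma^e(w_2)]+[\Sigma^e(w_2)-\Sigma(w_2)]-[\Sigma(w_1)-\Sigma(w_2)]. \tag{21}$$

(IV) The last bracket in (21) has mean $\Gamma=n_2(I(w_2)-I(w_1))$. The minimizing property of $w$, together with (8), Lemma 3(i) and concavity, gives
$$(1-\varepsilon)(a(w_2)-a(w))\ge\frac{\varepsilon^2}{2(1+\varepsilon)^2},\qquad(1-\varepsilon)(a(w_1)-a(w))\le2\eta .$$
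Hence $\Gamma\ge\varepsilon^3p/16$. By (4) and $E f_v(Y|X(1-v))^{-1}=1$, every summand $\xi$ in the last two brackets satisfies $Ee^{|\xi|/4}\le e^\Lambda$.

In the last bracket, $Ee^{-\xi}=1$. By Proposition 1(i), the variance of the bracket is at most $C\Lambda\Gamma+1$. It therefore exceeds $\Gamma/2$ except with probability $C\Lambda/\Gamma$. This event does not involve $e$.

Now let $e$ be bad. Given $z_i^\top e$ and $X_i^e(1-w_2)$, the density of $Y_i$ is $f_{w_2}(\cdot|X_i^e(1-w_2))$. The exponential of the first bracket thus has mean one, and this bracket exceeds $\Gamma/4$ with probability at most $e^{-\Gamma/4}$.

For the second bracket, note that $X_i^e(1-w_2)$ and $X_i(1-w_2)$ have the same normal law given $(\theta_i,Y_i)$, with variance at most $w_2$. Its summands therefore have mean zero. The Poincaré inequality and the concavity of $I$ give
$$E\xi^2\le4w_2J(w_2)\le C\,(I(w_2)-I(w_1))/\varepsilon .$$
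Apply Proposition 1(ii) with $r$ a sufficiently small absolute multiple of $\varepsilon=1/\Lambda$. The second bracket exceeds $\Gamma/4$ with probability at most
$$\exp(-r\Gamma/4+Cr^2\Gamma/\varepsilon+1)\le3e^{-\varepsilon^4p/C}.$$
A union bound over at most $e^{4\varepsilon^5p}$ candidates shows that (21) is negative for all bad $e$, except with probability at most $\eta$. The total probability of failure is at most $C\sqrt\eta\le\varepsilon$. □

For a sequence of models with $p\to\infty$, say that *the optimal error is asymptotically $v_p$* if two statements hold for every fixed $r>0$. Some estimators satisfy $\sup_\beta P_\beta(L>(1+r)v_p)\to0$, and all estimators satisfy $\inf_\beta P_\beta(L<(1-r)v_p)\to0$.

**Corollary 1.** *If a fixed parent satisfies (5) and $\ln n=o(p^c)$, then both conclusions of Theorem 2 hold for all large $p$.*

*Proof.* Apply Lemma 1. □

**Corollary 2.** *Let a fixed parent satisfy $J(v)\sim Kv^{\kappa-1}$ as $v\downarrow0$, where $K>0$ and $0<\kappa\le1$. If $p\to\infty$, $n/p\to\infty$ and $\ln n=o(p^c)$, then the optimal error is asymptotically*
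$$\Big(\frac p{Kn}\Big)^{1/\kappa}.$$

*Proof.* We have $I(v)\sim Kv^\kappa/(2\kappa)$, so (R1) and (R2) hold eventually. Comparison with $v=\alpha^{-1/\kappa}$ in (2) gives $2\alpha I(v^*)=O(\ln\alpha)$, whence $v^*(\alpha)\to0$. By Lemma 3(i), $\alpha v^*J(v^*)\to1$. Thus $v^*(\alpha)\sim(K\alpha)^{-1/\kappa}$, and Theorem 2 applies. □

## 5. Applications

In the examples, $p\to\infty$, $n/p\to\infty$ and $\ln n=o(p^c)$. Let $\Phi$ be the standard normal distribution function, and put
$$\kappa_0=\int\frac{\varphi_1(x)^2}{\Phi(x)}\,dx\approx0.9032 .$$

**Example 1** (regular errors). Let $Y=\theta+\xi$, where $\xi$ has finite Fisher information $J_0$. Then $J(v)$ is the Fisher information of $\xi+\sqrt vG$, which increases to $J_0$ as $v\downarrow0$. The optimal error is asymptotically $p/(nJ_0)$. The classical bound is thus attained however slowly $n/p$ grows, without log-concavity or moment assumptions.

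**Example 2** (uniform errors). Let $\xi$ be uniform on $[0,1]$. The smoothed density is $\Phi(y/\sqrt v)-\Phi((y-1)/\sqrt v)$. Rescaling near its two edges gives $J(v)\sim2\kappa_0/\sqrt v$, so the optimal error is asymptotically $(p/(2\kappa_0n))^2$.

Here the norm of $\beta$ need not be known. Over the ball $|\beta|\le1$, the optimal Euclidean error, in the same sense, is
$$|\hat\beta-\beta|\sim\frac p{2\kappa_0n}\approx0.554\,\frac pn . \tag{22}$$
The lower bound follows by restriction to the sphere.

For the upper bound, put $R=n^2$, draw independent standard normal $z_{i0}$, and add $Rz_{i0}$ to $Y_i$. Within total variation $O(n/R)$, the new data follow (1) in dimension $p+1$, with parent $R\theta+\xi$ and unit parameter
$$b=\big(\sqrt{R^2-|\beta|^2},\ \beta\big)/R .$$
The information function of this parent is $I(R^2v)$, so (R2) holds eventually. Put $x=R^2v^*(\alpha)$. The Cramér–Rao inequality gives $I(x)\ge\frac12\ln(1+x)$. Comparison with $x=\alpha^{-2}$ in (2) then shows that $x\to0$, and Lemma 3(i) gives $\alpha xJ(x)\to1$. Take the estimator $\hat b$ of Theorem 2(b), with its sign chosen to make the first coordinate positive. The last $p$ coordinates of $R\hat b$ attain (22).

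**Example 3** (a model for scale). Let $F_\theta$ be uniform on $[0,e^\theta]$. Then $\theta-\ln Y$ is standard exponential, with smoothed density $e^{-y+v/2}\Phi(y/\sqrt v-\sqrt v)$. Hence $J(v)\sim\kappa_0/\sqrt v$, and the optimal error is asymptotically $(p/(\kappa_0n))^2$.

**Example 4** (probit regression with small noise). Let $Y=\operatorname{sign}(\theta+\sigma G)$, where $\sigma\ge0$ tends to zero at any speed. Dominated convergence gives
$$J(v)\sim\frac K{\sqrt{v+\sigma^2}}\quad\text{as }v+\sigma^2\to0,\qquad K=\frac{2\kappa_0}{\sqrt{2\pi}} .$$
Also $I(v)\le C\sqrt v$ uniformly in $\sigma$, so (R2) holds eventually. As in Corollary 2, $v^*\to0$ and $\alpha v^*J(v^*)\to1$. With $r=p/(Kn)$, the optimal error is therefore asymptotically
$$\tfrac12\big(r^2+r\sqrt{r^2+4\sigma^2}\big).$$
This describes the whole passage from the regular rate to the noiseless one. For $\sigma=0$, the optimal angle divided by $\pi$ is approximately $0.442\,p/n$. This is the constant that Opper and Haussler [16] predicted for the perceptron by letting $p\to\infty$ first and $n/p\to\infty$ afterwards.

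**Example 5** (a threshold at diverging $n/p$). Let $Y=\pm1$ have mean $\sin(\Omega\theta)$, where $\Omega\to\infty$ and $\ln\Omega=o(p^c)$. The parent has Fisher information $\Omega^2$. We have
$$I(v)\le\Omega^2v/2,\qquad I(1)\to k_0=1-\ln2,\qquad I(1)-I(v)\le e^{-\Omega^2v}.$$
The limit follows from equidistribution of the phase. The last bound holds because the smoothed mean is at most $e^{-\Omega^2v/2}$ in absolute value.

Let $\alpha\sim b\ln\Omega$ and $\bar v=\Omega^{-2}\ln\Omega$, and write $U=U_{\alpha,1}$. Then $U(1)\sim2bk_0\ln\Omega$. For $v\ge\bar v$ we have $U(v)\ge U(1)+g(v)-2\alpha/\Omega$. The minimum over $v\le\bar v$ is $(2+o(1))\ln\Omega$, as one sees from $U\ge g$ and the value at $1/(\alpha\Omega^2)$. Thus $v^*\to1$ if $bk_0<1$, and eventually $v^*\le\bar v$ if $bk_0>1$.

By Theorem 2, the sample size
$$n=\frac{p\ln\Omega}{1-\ln2}$$
is a sharp threshold. At any fixed multiple below one, every estimator is asymptotically orthogonal to a uniformly drawn $\beta$, although the Fisher information tends to infinity. At any fixed multiple above one, the error $\Omega^{-2+o(1)}$ is attainable.

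## Appendix: Two moment inequalities

**Proposition 1.** *Let $Ee^{|\xi|/4}\le e^\Lambda$, with $\Lambda$ sufficiently large.*

(i) *If $Ee^{-\xi}=1$, then $E\xi^2\le(32\Lambda+2)E\xi+e^{-3\Lambda}$.*

(ii) *If $E\xi=0$ and $0\le r\le1/(32\Lambda)$, then $Ee^{r\xi}\le1+r^2E\xi^2+e^{-3\Lambda}$.*

*Proof.* Put $b=32\Lambda$. The assumption gives $E[e^{\xi/8}1_{\{\xi>b\}}]\le e^{-3\Lambda}$. For all real $x$,
$$x^2\le(b+2)(e^{-x}-1+x)+e^{x/8}1_{\{x>b\}},$$
because $e^{-x}-1+x\ge x^2/(2+x_+)$. Also, since $e^y\le1+y+y^2$ for $y\le1$,
$$e^{rx}\le1+rx+r^2x^2+e^{x/8}1_{\{x>b\}} .$$
Taking expectations proves both statements. □
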